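\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dR}{\mathbf{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}

\title{Scarce Goods and Spiteful Agents:\\ The Limits of Equal Treatment and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aradhye, Lagziel and Solan proved that an individually rational, spite-free mechanism for a single item never sells it if the mechanism is also anonymous or efficient. We ask how far these results extend to several items, for deterministic mechanisms with non-negative payments. For anonymity we find the exact boundary. On every domain that contains the unit-demand valuations, a non-null spite-free mechanism that gives equal utilities to agents with equal valuations exists if and only if some good has at least as many copies as there are agents. Efficiency behaves differently. For $K\ge 11$ identical items and any number $n$ of unit-demand agents, we construct a spite-free mechanism that, at every profile, serves the $K-3$ highest bidders, subject to an arbitrarily small reserve price. When $K<n\le\frac{12}{11}(K-13)$ the guarantee improves to the $K-1$ highest bidders, and this is optimal.
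\end{abstract}

\section{Introduction}

When the Israeli 5G spectrum auction closed in August 2020, the group that paid the most did not hold the best bundle, and it blamed the bids of its rivals. This episode is among those that led \citet{ALS}, henceforth ALS, to study agents who first maximize their own utility and then use any remaining freedom to harm their competitors. They call a mechanism \emph{spite-free incentive compatible} (SIC) if it is incentive compatible and no agent can, at no cost to herself, harm some rival while helping none.

For one item, ALS prove that the individually rational (IR) and SIC mechanisms are the sequences of fixed take-it-or-leave-it offers. They deduce two impossibility results: a mechanism of this kind that is anonymous, or efficient, is \emph{null}, meaning that it never allocates anything. Spectrum is sold in many lots, however, and a regulator is expected both to treat bidders alike and to serve those with high values. For several items ALS give partial results and leave the characterization open. We study what becomes of their two impossibility results there. As in their paper, mechanisms are deterministic and never pay the agents.

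Our main result settles the question of anonymity. We require only \emph{equal treatment of equals}: agents with the same valuation obtain the same utility, possibly from different bundles. This is weaker than anonymity and weaker than envy-freeness, and the Vickrey--Clarke--Groves (VCG) mechanism satisfies it. Suppose that there are $n$ agents, that goods may come in several copies, and that the domain contains the unit-demand valuations. We show that a non-null IR and SIC mechanism can treat equals equally \emph{if and only if some good has at least $n$ copies}. In particular, two or more agents cannot be sold anything from a collection of distinct items, however large. Nor can they be sold anything from a stock of $n-1$ identical items.

One might expect the reason to be that SIC mechanisms are as rigid with several items as with one. Our second result shows that they are not. Consider $K$ identical items and unit-demand agents. If $K\geq 11$, there is an IR and SIC mechanism that serves the $K-3$ highest bidders at every profile, apart from those who bid at most an arbitrarily small reserve price. It uses no prior and works for every $n$. If $K<n\le\frac{12}{11}(K-13)$, a refinement serves the $K-1$ highest bidders. When $K<n$, no IR and SIC mechanism always serves the $K$ highest, so in this range spite costs exactly one guaranteed item.

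The two results draw on the same feature of SIC: a deviation that harms one rival is not spiteful if it helps another. With one item this allowance makes no difference. Indeed, the proof of ALS passes through \emph{extreme} SIC (ESIC), which forbids costless harm to any rival, and shows that the two notions agree. With $K<n$ identical items and unit demand, we show that an IR and ESIC mechanism cannot guarantee an item even to the highest bidder. Our constructions exploit the allowance by pairing every harm with a gain to someone else. Our impossibility result shows that under equal treatment and scarcity no such pairing lets the seller trade.

\subsection{Related work}

The closest work is ALS, whose model and solution concepts we use. Their multi-item results are a family of SIC mechanisms for homogeneous submodular valuations and necessary conditions for general valuations. Their impossibility results concern one item. Earlier models of spite, such as \citet{MSR}, put the rivals' surplus directly into a bidder's utility.

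A related requirement is non-bossiness \citep{SS}, under which an agent cannot change the outcome of others without changing her own. \citet{PSZ} show that, together with incentive compatibility, it captures robustness to arbitrary lexicographic secondary goals. They characterize the single-item mechanisms as sequential posted prices, and prove that on sufficiently rich domains payments depend only on the allocation. Our Proposition~\ref{prop:esic} on ESIC is in the spirit of that result. The mechanisms that we construct are bossy, so results on non-bossy mechanisms do not cover SIC.

\citet{ZPW} study a similar requirement, rational harm-proofness, for transaction fee mechanisms with one-dimensional bids. Using a symmetry assumption, they show that a deterministic mechanism with $k$ slots that is incentive compatible and harm-proof for users confirms no bid when more than $k$ are submitted. This is the nearest precedent we know for the one-good case of Theorem~\ref{thm:main}. Our theorem concerns SIC, allows several goods and multidimensional valuations, and assumes symmetry only of utilities at equal bids. Without spite, symmetry in utilities is compatible with efficiency: \citet{AS} use it to characterize the Vickrey rule.

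\citet{FKKV} obtain resistance to externalities through strict incentives for truthfulness. Our mechanisms are deterministic and leave the agents their usual indifferences. Giving up a few trades to secure incentive properties is an idea familiar from \citet{McAfee}, and one of our building blocks is a variant of an ascending clock auction with personal prices \citep[see][]{MS}.

\subsection{The structure of the paper}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states the results and explains the ideas behind them. Section~\ref{sec:open} discusses the domain assumption and the questions that remain. The main proofs are in the appendices.

\section{The Model}\label{sec:model}

The set of agents is $I=\{1,\dots,n\}$. There are finitely many goods, and good $a$ has $k_a\ge1$ identical copies. A \emph{bundle} specifies a number of copies of each good. A \emph{valuation} gives each bundle a non-negative value, and gives the empty bundle the value $0$. Valuations and bids belong to a domain $D$ that is common to all agents. Inequalities between valuations are pointwise.

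A valuation $v$ is \emph{unit-demand} if there are numbers $w_a\ge0$ such that, for every non-empty bundle $T$,
\[ v(T)=\max\{w_a:\ T\text{ contains a copy of }a\}. \]
We write $e_a$ for the unit-demand valuation with $w_a=1$ and all other weights $0$. \emph{Throughout, $D$ is assumed to contain all unit-demand valuations.} Examples are the unit-demand, submodular, subadditive, monotone, and unrestricted domains. The general multi-item model of ALS is the unrestricted domain with $k_a=1$ for all $a$. Their homogeneous submodular model has a single good.

A \emph{mechanism} assigns to each bid profile $b\in D^n$ bundles $A_i(b)$ that respect the supply, and payments $P_i(b)\ge0$. An agent $i$ with valuation $v_i$ obtains $u_i(b;v_i)=v_i(A_i(b))-P_i(b)$. We abbreviate
\[ U_i(b)=u_i(b;b_i),\qquad U(b)=(U_i(b))_{i\in I},\qquad U_{-i}(b)=(U_j(b))_{j\ne i}. \]

\subsection{Simple properties of mechanisms}

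A mechanism is \emph{individually rational} (IR) if $U(b)\ge0$ for every $b$. It is \emph{incentive compatible} (IC) if $U_i(b)\ge u_i((b_i',b_{-i});b_i)$ for all $i$, $b$ and $b_i'$. It is \emph{null} if every bundle that it assigns is empty, in which case IR makes all payments zero.

\begin{definition}
A mechanism satisfies \emph{equal treatment of equals (ETE)} if $b_i=b_j$ implies $U_i(b)=U_j(b)$.
\end{definition}

Anonymity in the sense of ALS, under which permuting the bids permutes the bundles and payments, implies ETE. So does envy-freeness.

When every agent $i$ bids a multiple $x_ie_a$ of the same valuation $e_a$, we identify the profile with $x\in\dR_+^n$ and call it an \emph{$a$-profile}. An agent is then \emph{served} if her bundle contains a copy of $a$. The following facts are standard \citep[cf.][]{Myerson}.

\begin{lemma}\label{lem:basic}
Let the mechanism be IR and IC.
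\begin{enumerate}
\item For every $v\in D$ we have $U_i(v,b_{-i})\ge v(A_i(b))-P_i(b)$. In particular, $U_i$ is non-decreasing in $b_i$.
\item An agent who bids $0$ pays $0$, and her $U_i$ is $0$.
\item For each good $a$ there are \emph{prices} $p_i(x_{-i})\in[0,\infty]$ such that, at every $a$-profile $x$, we have $U_i(x)=(x_i-p_i(x_{-i}))^+$. An agent who bids above her price is served and pays it. An agent who bids below it is not served and pays $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 restates IC. Part 2 follows from IR and $P_i\ge0$. For Part 3, an unserved agent pays $0$ by IR. Given $x_{-i}$, all bids at which $i$ is served carry the same payment, by IC. Let $p_i(x_{-i})$ be that payment, or $\infty$ if there is no such bid. Above this price she is served by IC, and below it she is unserved by IR.
\end{proof}

\subsection{Notions of spitefulness}

A vector $y$ \emph{dominates} $y'$ if $y\ge y'$ and $y\ne y'$. A deviation of agent $i$ from $b$ to $b'=(b_i',b_{-i})$ is \emph{costless} if $u_i(b';b_i)=U_i(b)$. In this notation the two concepts of ALS read as follows.

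\begin{definition}
An IC mechanism is \emph{SIC} if there is no costless deviation of an agent $i$ from a profile $b$ to a profile $b'$ such that $U_{-i}(b)$ dominates $U_{-i}(b')$. It is \emph{ESIC} if every such costless deviation satisfies $U_{-i}(b')\ge U_{-i}(b)$.
\end{definition}

\begin{lemma}\label{lem:spite}
Let the mechanism be IR and SIC.
\begin{enumerate}
\item If $U_i(b)=0$ and $U(0,b_{-i})=0$, then $U(b)=0$.
\item Suppose that two $a$-profiles differ only in the bid of $i$, and that her two bids are both above her price or both below it. Then neither of the two vectors $U_{-i}$ dominates the other. If the mechanism is ESIC, they are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
In Part 1, bidding $0$ entails no payment, so it gives $i$ at least $0$, and by IC exactly $0$. This deviation is costless and leaves every other agent with $0$. By IR and SIC, each of them has $0$ at $b$ as well. In Part 2, the deviation is costless in both directions.
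\end{proof}

\section{How far the impossibility results extend}\label{sec:results}

Section~\ref{sec:main} treats equal treatment with arbitrary goods. Section~\ref{sec:eff} treats efficiency with identical items and unit demand.

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $D$ contain all unit-demand valuations. There is a non-null IR and SIC mechanism that satisfies ETE if and only if $k_a\ge n$ for some good $a$.
\end{theorem}

One direction is immediate. If $k_a\ge n$, offer every agent one copy of $a$ at the price $1$, and let her take it when her value for it exceeds $1$. No agent affects any other, so this mechanism is SIC. It is also IR, anonymous and envy-free. Applied to the two multi-item models of ALS, the theorem therefore gives the following.

\begin{corollary}
Consider IR and SIC mechanisms that are anonymous or envy-free.
\begin{enumerate}
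\item With any number of distinct items, unrestricted valuations and $n\ge2$, every such mechanism is null.
\item With $K$ identical items and homogeneous submodular valuations, every such mechanism is null if and only if $K<n$.
\end{enumerate}
\end{corollary}

For one item, the impossibility can be read off the characterization of ALS. That route is closed as soon as there are two items, because SIC no longer implies ESIC.

\begin{example}\label{ex:four}\rm
There are two identical items and four unit-demand agents. If all four bids exceed $1$, agents $3$ and $4$ are served. Otherwise, each of agents $1$ and $2$ is served if her bid exceeds $1$. A served agent pays $1$. Given the other bids, each agent faces a price of $1$ or $\infty$, so the mechanism is IR and IC.

A deviation affects other agents only if it switches between the two cases. The other three bids then exceed $1$, and among those three agents at least one gains and at least one loses. Hence the mechanism is SIC. It is not ESIC: at the profile $(2,2,2,2)$, agent $1$ can costlessly harm agent $3$ by bidding $0$.
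\end{example}

The proof of Theorem~\ref{thm:main}, in Appendix~\ref{app:main}, has to exclude every offsetting scheme of this kind. It has two parts.

The first part concerns a single scarce good. Agents who are tied must gain or lose together, so they cannot offset one another. We start from a profile at which everybody is tied and lower the bids slightly, one at a time. This shows that prices are locally constant, and scarcity then forces all utilities near the diagonal to be zero. A second induction spreads this conclusion to all lower profiles.

The second part reduces the general case to the first. Take a smallest group of agents to which the mechanism ever gives positive utility when the rest bid $0$. Its members obtain positive utility either all together or not at all. This makes their utilities monotone in one another's bids, and lets us move all of them to valuations for one and the same good.

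\subsection{Efficiency with identical items}\label{sec:eff}

In this subsection there is one good with $K$ copies, and $D$ is the unit-demand domain, so that bids are numbers. We \emph{rank} agents by decreasing bid, breaking ties by index. Let $W(b)$ be the sum of the bids of the served agents, and let $\OPT(b)$ be the sum of the $K$ highest bids (of all bids, if $n<K$).

\begin{definition}
A mechanism is \emph{$(r,\ep)$-efficient} if, at every profile, it serves each of the first $r$ agents in the ranking whose bid exceeds $\ep$.
\end{definition}

Such a mechanism satisfies $W(b)\ge\frac rK\OPT(b)-r\ep$ for every $b$. The Vickrey auction with reserve price $\ep$ is $(K,\ep)$-efficient, but it is not SIC when $K<n$.

\begin{theorem}\label{thm:eff}
Consider $K$ identical items and $n$ unit-demand agents, and let $\ep>0$.
\begin{enumerate}
\item If $K\ge11$, there is an IR and SIC mechanism that is $(K-3,\ep)$-efficient.
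\item If $K<n\le\frac{12}{11}(K-13)$, there is an IR and SIC mechanism that is $(K-1,\ep)$-efficient.
\item Let $K<n$, $\alpha>1-\frac1{3K}$ and $C\in\dR$. No IR and SIC mechanism satisfies $W(b)\ge\alpha\OPT(b)-C$ for every $b$. In particular, none is $(K,\ep)$-efficient.
\end{enumerate}
\end{theorem}

The range in Part 2 is non-empty for every $K\ge167$, and in that range $K-1$ is the best possible guarantee. For all $n>K\ge11$, Parts 1 and 3 show that, up to an additive constant, the share of welfare lost to spite in the worst case lies between $\frac1{3K}$ and $\frac3K$.

The proof is in Appendix~\ref{app:eff}. The idea of Part 1 is to run a Vickrey auction for $K-3$ items and to sell the other three at tiny prices. Any change of a bid raises one of these prices and lowers another, so it harms one agent and helps another.

The difficulty is that a tiny price matters only to an agent who accepts it, and any given agent may bid below it. We therefore sell each of the three items through a clock that starts at arbitrarily low prices and always finds a buyer with positive utility. When too few agents are present for this, we post a common low price. The passage between the two regimes is balanced as in Example~\ref{ex:four}. In Part 2, once there are many high bidders, discounts given to high bidders take over the role of the clocks. Hall's theorem lets us arrange these discounts so that they use only one extra item.

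The constructions need the full latitude that SIC allows. The next proposition is proved in Appendix~\ref{app:esic}.

\begin{proposition}\label{prop:esic}
With $K<n$ identical items and unit-demand agents, no IR and ESIC mechanism is $(1,\ep)$-efficient, for any $\ep>0$.
\end{proposition}

\section{Extensions and Open problems}\label{sec:open}

\subsection{The role of the domain}

Some richness of the domain is necessary for Theorem~\ref{thm:main}. Take two agents and two distinct items $a$ and $c$, and admit only the valuations $xe_a$ and $xe_c$ with $x\geq0$. If the agents bid more than $1$ for different items, sell each her item at the price $1$. Otherwise sell nothing. This non-null mechanism is IR and anonymous. It is SIC, because a served agent cannot change the outcome costlessly, and an unserved agent has a rival whose utility is already $0$. Theorem~\ref{thm:main} does not cover the domain of additive valuations, and we leave that case open.

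\subsection{Open problems on efficiency}

For $K\ge11$ and $n$ much larger than $K$, Theorem~\ref{thm:eff} shows that the largest attainable $r$ is $K-3$, $K-2$ or $K-1$. We do not know which. Also, the efficiency axiom of ALS asks that no loser outbid a winner, while allowing items to remain unsold. Our mechanisms violate this axiom, and we do not know whether it forces the null mechanism for all $K<n$.

\subsection{Summary}

With one item, anonymity and efficiency fail for the same reason, namely that a spite-free seller must fix a priority order and prices in advance. With several items they part ways. On domains that contain the unit-demand valuations, equal treatment rules out all trade unless some good can be given to everyone. With many identical items and unit demand, a seller who may discriminate can come within three items of efficiency, and sometimes within one. She does so by arranging small offsetting gains. Whether that is adequate protection depends on whether bidders are deterred by helping a third party. If they are not, ESIC is the relevant notion and Proposition~\ref{prop:esic} applies.

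\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Sufficiency was shown in Section~\ref{sec:main}. For necessity, fix an IR and SIC mechanism that satisfies ETE. We prove two statements, which together give the result.
\begin{itemize}
\item If $k_a<n$, all utilities are $0$ at every $a$-profile (Proposition~\ref{prop:one}).
\item If the mechanism is not null, then for some good $a$ some utility is positive at some $a$-profile (Proposition~\ref{prop:reduce}).
\end{itemize}

\subsection{A single scarce good}

\begin{proposition}\label{prop:one}
If $k_a<n$, then $U(x)=0$ at every $a$-profile $x$.
\end{proposition}

\begin{proof}
For $h>0$, $J\subseteq I$ and $y\in[0,h)^{I\setminus J}$, let $(h_J,y)$ be the $a$-profile at which the members of $J$ bid $h$ and the others bid according to $y$. If $J\ne\emptyset$, the members of $J$ have a common utility at this profile, by ETE. Denote it by $g^h_J(y)$. Write $J+j$ for $J\cup\{j\}$. By Lemma~\ref{lem:basic}(3), for every $J$, possibly empty, and every $j\notin J$,
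\begin{equation}\label{eq:price}
\min\{h,\ p_j(h_J,y_{-j})\}=h-g^h_{J+j}(y_{-j}).
\end{equation}
Fix $H>0$.

\step{1} There are $\delta\in(0,H/2)$ and constants $\gamma_J\ge0$, for $J\neq\emptyset$, such that $g^H_J=\gamma_J$ on $(H-\delta,H)^{I\setminus J}$ and every positive $\gamma_J$ exceeds $\delta$.

We use downward induction on $|J|$, decreasing $\delta$ finitely many times. Whenever a positive constant is defined, we decrease $\delta$ below it. For $J=I$ the function $g_J^H$ has no arguments.

Suppose that the claim holds for all sets larger than $J$, and let $y$ range over $(H-\delta,H)^{I\setminus J}$. Apply \eqref{eq:price} to an agent $j\notin J$. If $\gamma_{J+j}=0$, her price is at least $H$, so she always bids below it. If $\gamma_{J+j}>0$, her price is the constant $H-\gamma_{J+j}<H-\delta$, so she always bids above it. In either case her utility depends only on $y_j$.

Now change one coordinate $y_j$. Agent $j$ stays on the same side of her price. The utilities of the other agents outside $J$ do not change, and those of the members of $J$ all change by the same amount. By Lemma~\ref{lem:spite}(2) this amount is $0$. Hence $g^H_J$ is constant on the cube.

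\step{2} $U=0$ on $(H-\delta,H)^n$.

Suppose that $\gamma_{\{j\}}>0$ for some $j$. By \eqref{eq:price} with $J=\emptyset$, agent $j$ has positive utility throughout this cube. At a point of the cube where all bids are equal, ETE then gives all $n$ agents positive utility. All of them are served, contrary to $k_a<n$. So $\gamma_{\{j\}}=0$ for every $j$, and by \eqref{eq:price} every price is at least $H$ on the cube.

\step{3} Fix $h\in(H-\delta,H)$. For every non-empty $J$, we have $g^h_J=0$ on all of $[0,h)^{I\setminus J}$.

We again use downward induction. For $J=I$ the claim follows from Step 2. Suppose that it holds for all sets larger than $J$. By \eqref{eq:price}, at every profile $(h_J,y)$ each agent outside $J$ bids below her price and has utility $0$. A change in one coordinate of $y$ thus keeps these utilities at $0$, and changes those of the members of $J$ by a common amount. This amount is $0$ by Lemma~\ref{lem:spite}(2). Hence $g^h_J$ is constant on $[0,h)^{I\setminus J}$. By Step 2 it vanishes on $(H-\delta,h)^{I\setminus J}$, so it vanishes everywhere.

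\step{4} The end of the proof.

By Step 3 for singletons and \eqref{eq:price} with $J=\emptyset$, every price is at least $h$ on $[0,h)^n$. So $U=0$ there. Since $h>H/2$ and $H$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Reduction to a single good}

\begin{proposition}\label{prop:reduce}
If the mechanism is not null, there are a good $a$ and an $a$-profile $x$ with $U(x)\ne0$.
\end{proposition}

\begin{proof}
\step{0} Preparations.

Some agent receives a non-empty bundle at some profile. By Lemma~\ref{lem:basic}(1), she obtains positive utility if her bid is replaced by a unit-demand valuation with sufficiently large weights. So there are profiles with $U\neq0$. Among them choose a profile $b$ with the fewest non-zero bids, and let $J$ be the set of agents whose bid in $b$ is not $0$.

Choose $i$ with $U_i(b)>0$. Then $i\in J$, and $A_i(b)$ contains a copy of some good $a$. Put $\theta=P_i(b)+1$. By Lemma~\ref{lem:basic}(1),
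\begin{equation}\label{eq:theta}
U_i(\theta e_a,b_{-i})>0.
\end{equation}
In the rest of the proof, the agents outside $J$ always bid $0$ and so have utility $0$. Call a profile \emph{active} if all members of $J$ have positive utility.

\step{1} Every profile $c$ with $U(c)\ne0$ is active. An active profile remains active when the bid of a member of $J$ is raised.

Suppose that $U_j(c)=0$ for some $j\in J$. The profile $(0,c_{-j})$ has fewer than $|J|$ non-zero bids, so $U(0,c_{-j})=0$. Lemma~\ref{lem:spite}(1) gives $U(c)=0$, which proves the first claim. The second claim follows, because an agent whose bid is raised keeps a positive utility by Lemma~\ref{lem:basic}(1).

\step{2} Let $c'$ be obtained from $c$ by raising the bid of $j\in J$. If $l\in J\setminus\{j\}$ and $c_l$ is unit-demand, then $U_l(c')\ge U_l(c)$.

We may assume that $U_l(c)>0$. Take $0\le\gamma<U_l(c)$. The valuation $v=(c_l-\gamma)^+$ is unit-demand, so it belongs to $D$. By Lemma~\ref{lem:basic}(1), $U_l(v,c_{-l})\ge U_l(c)-\gamma>0$. By Step 1, the profile $(v,c_{-l})$ is active, and hence so is $(v,c'_{-l})$.

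At the latter profile, $l$ receives a bundle $T$ for a payment $P$ with $v(T)>P\ge0$. In particular, $v(T)=c_l(T)-\gamma$. Lemma~\ref{lem:basic}(1) now gives $U_l(c')\ge c_l(T)-P>\gamma$. Letting $\gamma$ tend to $U_l(c)$ proves the claim.

\step{3} A profile of equal bids at which every member of $J$ receives $a$.

Let $C$ exceed every value that any bid in $b$ gives to any bundle, and take $H>C+\theta$. Let $z$ be the unit-demand valuation with weight $H$ on $a$ and weight $C$ on every other good. Then $z\ge b_j$ for all $j$.

Start from the profile in \eqref{eq:theta}, and raise the bids of the members of $J\setminus\{i\}$ to $z$. By Step 1, agent $i$, who bids $\theta e_a$, still has positive utility. So she receives a copy of $a$ and pays less than $\theta$. If she too bids $z$, her utility therefore exceeds $H-\theta>C$, by Lemma~\ref{lem:basic}(1). By ETE, when all members of $J$ bid $z$, each of them has utility above $C$.

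\step{4} Replacing $z$ by $He_a$.

Let $c$ be a profile at which every member of $J$ bids $z$ or $He_a$ and has utility above $C$. Suppose that $c_j=z$, and put $c'=(He_a,c_{-j})$. We show that $U(c')=U(c)$.

As $U_j(c)>C$, the bundle $A_j(c)$ contains a copy of $a$. The valuations $z$ and $He_a$ agree on such bundles, so $U_j(c')\ge U_j(c)>0$ by Lemma~\ref{lem:basic}(1). Hence $A_j(c')$ also contains a copy of $a$, and
\[ u_j(c';z)=U_j(c')\ge U_j(c). \]
By IC equality holds, so the deviation from $c$ to $c'$ is costless. Since $He_a\le z$, Step 2 gives $U_{-j}(c')\le U_{-j}(c)$. By SIC these vectors are equal.

Starting from the profile of Step 3, we apply this to the members of $J$ one after another. We reach an $a$-profile at which all of them have utility above $C$.
\end{proof}

\section{Proof of Theorem \ref{thm:eff}}\label{app:eff}

Put $\rho=\ep/3$, and fix a strictly decreasing function $\phi:\dR\to(\frac12,1)$. The \emph{Vickrey rule for $r$ items} serves each of the first $r$ agents in the ranking whose bid exceeds $3\rho$. It charges her the larger of $3\rho$ and the $r$-th highest of the other bids, the latter being $0$ if there are fewer than $r$ other agents. This rule is IR and IC.

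\subsection{A clock for three agents}

The clock takes three agents with positive bids, labelled $0,1,2$, and a parameter $s\in\dR$. At each integer time $t\le0$, agent $t\bmod3$ is quoted
\[ q_t=2^t\phi(s)\rho. \]
She accepts if her bid exceeds $q_t$, and rejects otherwise. Since the bids are positive, all sufficiently early quotes are accepted. Let $\tau$ be the earliest time of a rejection, with $\tau=1$ if there is none. Let $e$ be the largest even integer smaller than $\tau$. The \emph{clock winner} is the agent quoted at time $e$, and her \emph{clock price} is $q_e$. This price is below $\rho$ and below her bid.

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item Suppose that an agent wins at the clock price $q$, and that only her bid changes, to $x>0$. If $x>q$, she wins at the same price. If $x\le q$, she does not win.
\item If $s<s'$ and, with the same bids, the same agent wins under $s$ and $s'$, then her clock price is strictly lower under $s'$.
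\end{enumerate}
\end{lemma}

\begin{proof}
We have $\tau\in\{e+1,e+2\}$, and the winner is not quoted at either of these times. If $x>q_e$, she accepts all her quotes up to time $e$, so $\tau$ is unchanged. If $x\le q_e$, the earliest rejection is now hers. The new winner is the agent quoted one or two periods before that rejection, who is somebody else. This proves Part 1.

For Part 2, use primes for the quantities under $s'$. All quotes are lower under $s'$, so $\tau'\ge\tau$. We claim that $\tau'\le\tau+3$. This is clear if $\tau+3\ge1$. Otherwise, the agent who rejects at time $\tau$ bids at most $2^\tau\phi(s)\rho<2^{\tau+3}\phi(s')\rho$, so under $s'$ she rejects at time $\tau+3$.

Thus $0\le e'-e\le4$. The difference $e'-e$ is even, and it is divisible by $3$ because the winner is the same. So $e'=e$, and the price falls because $\phi(s')<\phi(s)$.
\end{proof}

\subsection{The common construction}

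Given a profile $b$, list the agents with positive bids in increasing order of \emph{index}, as $c_1,c_2,\dots$. If there are at least twelve of them, form three \emph{panels}
\[ G_1=(c_1,c_2,c_3),\qquad G_2=(c_4,c_5,c_6),\qquad G_3=(c_8,c_{10},c_{12}), \]
with the parameters
\[ s_1=\sum_{j\notin G_1}b_j,\qquad s_2=-\sum_{j\notin G_2}b_j,\qquad s_3=\sum_{j\in G_1}b_j-\sum_{j\in G_2}b_j. \]
The parameter of a panel does not involve the bids of its own members.

The profile is \emph{open} if the panels exist and at least two agents outside them bid more than $\rho$. Otherwise it is \emph{closed}. At a closed profile at most $11$ bids exceed $\rho$.

The construction has two inputs. The first is a number $L\le\infty$. An open profile is \emph{thin} if at most $L$ agents outside the panels bid more than $3\rho$, and \emph{thick} otherwise. The second is a \emph{background rule} $B$. This is an IR and IC rule, computed from all $n$ bids, that gives each agent at most one item and charges more than $2\rho$ for it. The mechanism is as follows.
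\begin{itemize}
\item At a closed profile, every agent who bids more than $\rho$ is served and pays $\rho$.
\item At a thin profile, each panel runs the clock with its parameter. The three clock winners are served at their clock prices. Every other agent receives the outcome that $B$ prescribes for her.
\item At a thick profile, every agent receives the outcome that $B$ prescribes for her.
\end{itemize}
The supply constraint is checked below, for each choice of $L$ and $B$.

\begin{lemma}\label{lem:IC}
The mechanism is IR and IC.
\end{lemma}

\begin{proof}
Fix $i$ and $b_{-i}$. We show that, as her bid varies, $i$ faces either a fixed price or the rule $B$. The bid $0$ is never served. The list $c_1,c_2,\dots$ is the same for all her positive bids. If it has fewer than twelve members, she faces the price $\rho$.

Suppose that $i$ belongs to a panel. Her positive bid affects neither the parameter of her panel nor whether the profile is closed, thin or thick. In the closed case she faces the price $\rho$. In the thick case, or if no bid makes her a clock winner, she faces $B$. In the remaining case, Lemma~\ref{lem:clock}(1) gives a price $q<\rho$ such that she is a clock winner, and pays $q$, exactly when she bids above $q$. Lower bids are not served by $B$, so she faces the price $q$.

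Suppose that $i$ belongs to no panel. A bid of at most $\rho$ is never served. Her bids above $\rho$ give either only closed profiles or only open ones. In the first case she faces the price $\rho$, and in the second she faces $B$.
\end{proof}

Let $b$ and $b'$ differ only in the bid of $i$. We call the pair \emph{balanced} if some agent other than $i$ has a strictly higher utility at $b$, and some agent other than $i$ has a strictly higher utility at $b'$. If both profiles are closed, then $U_{-i}(b)=U_{-i}(b')$. So, by Lemma~\ref{lem:IC}, the mechanism is SIC provided that every other such pair is balanced. We will repeatedly use the following observation:
\begin{equation}\label{eq:star}
U_j(b)>(b_j-\rho)^+\ \text{ if $j$ is a clock winner at $b$,}\qquad U_j(b)\le(b_j-\rho)^+\ \text{ otherwise.}
\end{equation}

\begin{lemma}\label{lem:balance}
Let $b$ and $b'$ differ only in the bid of $i$. If one of them is thin and the other is thin or closed, the pair is balanced.
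\end{lemma}

\begin{proof}
Suppose that $b$ is thin and $b'$ is closed. By \eqref{eq:star}, any clock winner other than $i$ is better off at $b$. Since $b$ is open, some $j\ne i$ outside its panels bids more than $\rho$. She obtains at most $(b_j-2\rho)^+$ at $b$, and $b_j-\rho$ at $b'$, so she is better off at $b'$.

Suppose now that both profiles are thin, with $b_i<b_i'$. Consider a panel that is the same at both profiles, does not contain $i$, and has different parameters at the two. Its winner under the larger parameter is strictly better off there. This follows from Lemma~\ref{lem:clock}(2) if she wins at both profiles, and from \eqref{eq:star} if she does not. It therefore suffices to find two such panels whose parameters move in opposite directions.

Let $c_1,c_2,\dots$ be the list at $b'$, and let $i=c_m$.
\begin{itemize}
\item If $m\ge7$, then $G_1$ and $G_2$ are the same at both profiles. From $b$ to $b'$, $s_1$ rises and $s_2$ falls.
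\item If $m\le6$ and $b_i>0$, all the panels are the same. If $i\in G_1$, then $s_3$ rises and $s_2$ falls. If $i\in G_2$, then $s_1$ rises and $s_3$ falls.
\item If $m\le6$ and $b_i=0$, we argue directly. At $b$, the first two panels consist of $\{c_1,\dots,c_7\}\setminus\{i\}$, and the third is $(c_9,c_{11},c_{13})$. At $b'$, the first two consist of $\{c_1,\dots,c_6\}$, and the third is $(c_8,c_{10},c_{12})$. So the winner of the third panel at either profile belongs to no panel at the other. By \eqref{eq:star} the pair is balanced. \qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Part 1}

Take $L=\infty$, and let $B$ be the Vickrey rule for $K-3$ items. At most $11\le K$ agents are served at a closed profile, and at most $(K-3)+3$ at an open one. There are no thick profiles, so the mechanism is IR and SIC by Lemmas~\ref{lem:IC} and~\ref{lem:balance}. Each of the first $K-3$ agents who bids more than $3\rho=\ep$ is served, whether the profile is closed or open. \qed

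\subsection{Proof of Part 2}

Take $L=K-13$. The assumption gives $L<n\le\frac{12}{11}L$ and $K\geq167$. Split $I$ into sets $I^+$ and $I^-$, each of size at most $\lceil n/2\rceil$.

\step{1} There is a map $\sigma$ that assigns to each $L$-element set $T\subseteq I$ an agent $\sigma(T)\notin T$, with the following property. Every $(L+1)$-element set $X$ contains at least five agents $j$ from $I^+$, and at least five from $I^-$, such that $\sigma(X\setminus\{j\})=j$.

Form a bipartite graph. Its left vertices are the triples $(X,\eta,l)$ with $|X|=L+1$, $\eta\in\{+,-\}$ and $l\in\{1,\dots,5\}$. Its right vertices are the $L$-element sets. Join $(X,\eta,l)$ to $X\setminus\{j\}$ for each $j\in X\cap I^\eta$.

Every right vertex has degree $5(n-L)>0$. Every left vertex has degree at least $L+1-\lceil n/2\rceil\geq L-n/2$, and $L-n/2\ge5(n-L)$ because $11n\le12L$. Counting edges shows that every set of left vertices has at least as many neighbours as members. By Hall's theorem, some matching covers all the left vertices. If $T$ is matched to $(X,\eta,l)$, let $\sigma(T)$ be the agent in $X\setminus T$. If $T$ is unmatched, let $\sigma(T)$ be any agent outside $T$.

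\step{2} The background rule.

Let $T_j$ consist of the first $L$ agents in the ranking of $I\setminus\{j\}$. Agent $j$ is \emph{favoured} if $\sigma(T_j)=j$. This does not depend on her own bid. A favoured agent $j\in I^\pm$ is served if her bid exceeds the \emph{discount price}
\[ d_j(b_{-j})=\Big(2+\phi\Big(\pm\sum_{l\ne j}b_l\Big)\Big)\rho\ \in\ (2\rho,3\rho), \]
and she then pays this price. An agent who is not favoured receives her outcome under the Vickrey rule for $K-1$ items, computed from all $n$ bids.

This rule $B$ is IR and IC, and it charges every served agent more than $2\rho$. It serves each of the first $K-1$ agents who bids more than $3\rho$. So the mechanism is $(K-1,\ep)$-efficient.

\step{3} At most $K$ agents are served.

This is clear at a closed profile. At an open profile, let $T$ be the set of the first $L$ agents. If $j\notin T$, then $T_j=T$. So every favoured agent belongs to $T\cup\{\sigma(T)\}$.

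At a thick profile, the served agents are thus among the first $K-1$ agents and $\sigma(T)$. At a thin profile, at most $L+9$ bids exceed $3\rho$. The agents served by $B$ are then among the first $L+9$ agents and $\sigma(T)$. With the three clock winners, at most $L+13=K$ agents are served.

\step{4} The mechanism is SIC.

In view of Lemmas~\ref{lem:IC} and~\ref{lem:balance}, it remains to show that a pair $b,b'$ that differs only in the bid of $i$ is balanced when $b$ is thick. At $b$, more than $L$ bids exceed $3\rho$. So at least $L>11$ bids do so at $b'$, and $b'$ is open.

Let $X$ be the set of the first $L+1$ agents at $b$. All of them bid more than $3\rho$, and $T_j=X\setminus\{j\}$ for each $j\in X$. Put $\eta=+$ if $b_i>b_i'$, and $\eta=-$ otherwise. Then $d_j(b_{-j})<d_j(b'_{-j})$ for every $j\in I^\eta\setminus\{i\}$.

By Step 1, five members of $X\cap I^\eta$ are favoured at $b$. Choose one of them, $j$, who is neither $i$ nor a clock winner at $b'$. At $b$ she obtains $b_j-d_j(b_{-j})>0$. At $b'$ she is unserved, or pays $d_j(b'_{-j})$, or pays at least $3\rho$. In each case she is strictly better off at $b$.

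If $b'$ is thick, the same argument with the roles reversed gives an agent other than $i$ who is better off at $b'$. If $b'$ is thin, any clock winner other than $i$ is such an agent, by \eqref{eq:star}. \qed

\subsection{Proof of Part 3}

Suppose that an IR and SIC mechanism has the stated guarantee. We may assume that $\alpha\le1$ and $C\ge0$. At profiles whose bids are at most $3\lambda$, the loss $\OPT-W$ is at most
\[ \ell=3K(1-\alpha)\lambda+C. \]
As $3K(1-\alpha)<1$, we can choose $\lambda$ and $\mu$ with $\ell<\mu<\lambda$. Let $b$ be the profile at which agents $1,\dots,K$ bid $3\lambda$ and all others bid $0$. Let $b'$ be obtained from $b$ by raising the bid of agent $K+1$ to $2\lambda$.

Fix $i\le K$. At $(\mu,b_{-i})$ she is served, since otherwise the loss is at least $\mu$. Thus $p_i(b_{-i})\le\mu$. At $(\lambda,b'_{-i})$ she is not served, since otherwise the loss is at least $\lambda$. Thus $p_i(b'_{-i})\ge\lambda$. Hence
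\[ U_i(b')\le2\lambda<3\lambda-\mu\le U_i(b). \]

At $b'$ agent $K+1$ is not served, since otherwise the loss is at least $\lambda$, and so she pays nothing. Her deviation from $b$ to $b'$ is therefore costless. It harms agents $1,\dots,K$ and leaves the remaining agents with $0$, contrary to SIC.

Finally, a $(K,\ep)$-efficient mechanism would have the guarantee with $\alpha=1$ and $C=K\ep$. \qed

\section{Proof of Proposition \ref{prop:esic}}\label{app:esic}

Suppose that an IR and ESIC mechanism is $(1,\ep)$-efficient. Then
\begin{equation}\label{eq:top}
p_i(b_{-i})\le\max\Big\{\ep,\ \max_{j\ne i}b_j\Big\}\qquad\text{for all $i$ and $b_{-i}$.}
\end{equation}
We prove the following by induction on $m$. If the members of a set $J$ of $m$ agents bid more than $m\ep$ and all other agents bid $0$, then every member of $J$ has positive utility. For $m=K+1\le n$ this contradicts the supply constraint. The case $m=1$ follows from \eqref{eq:top}.

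Suppose that the claim holds for $m-1$ and fails for a set $J$ of size $m$ and an agent $d\in J$. Consider the profiles at which the agents outside $J$ bid $0$, the members of $J\setminus\{d\}$ bid at least $m\ep$, and agent $d$ bids more than $m\ep$ and has utility $0$. Choose such a profile $b$ with the largest number of bids equal to $m\ep$. By lowering $b_d$ slightly, we may assume that $d$ bids strictly below her price. Lemma~\ref{lem:spite}(2) then gives $U_{-d}(b)=U_{-d}(0,b_{-d})$.

By \eqref{eq:top}, some $j\in J\setminus\{d\}$ bids more than $m\ep$. By the induction hypothesis, her price at $(0,b_{-d})$ is below $m\ep$. She has the same positive utility at $b$, so her price at $b$ is also below $m\ep$. Lower her bid to $m\ep$. By Lemma~\ref{lem:spite}(2), agent $d$ still has utility $0$. The new profile has one more bid equal to $m\ep$, contrary to the choice of $b$. \qed

\end{appendices}
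\end{document}
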